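# Maintaining Proportional Committees by Taking Turns

Claude

*Autonomous unpublished manuscript*

## Abstract

When a new candidate enters an election, a proportional committee may stop being proportional. Dong and Peters (2025) proved that, for ranked preferences, one swap always suffices to restore proportionality for solid coalitions. Their proof is by contradiction and analyzes how maximal violating coalitions overlap. We give a direct proof of a few lines. The voters take turns removing tokens from the committee members and the newcomer, and the candidate holding the last token leaves. The same argument covers the Droop quota and a recent strengthening of the axiom. We also simplify the proof of their fully-dynamic clustering theorem, with the same constants, by showing that no update procedure is needed.

## 1. Repairing a Committee with One Swap

In multiwinner voting, $n$ voters choose $k$ candidates, and proportionality asks that large like-minded groups receive their share of the seats. If the candidate set changes over time, one would like to keep this guarantee without replacing much of the committee. Dong and Peters (2025) call an algorithm *robust* if it replaces at most one member per change.

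Their main theorem for ranked ballots (their Theorem 3.1) says that *proportionality for solid coalitions* (PSC) can be maintained robustly while candidates arrive. It holds in a strong form: any PSC committee can be repaired with one swap, in polynomial time. Their proof supposes that all $k+1$ ways of dropping a candidate fail. For each failure it selects a witness that is maximal first in its candidates and then in its voters. It proves three claims about these witnesses, and then allocates more voters than exist.

We avoid this analysis by naming the candidate to drop. Each coalition can then be checked on its own.

**Our Results** In Section 3, we prove the strong form of the theorem by counting tokens once. The proof uses no extremal choice and never compares two coalitions. It relies on no earlier result, not even the existence of PSC committees, which comes out as a by-product. An update takes $O(nk)$ time and reads only the rankings of $k+1$ candidates.

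In Section 4, we treat the other theorem proved in the body of their paper (their Theorem 4.1). It gives a robust algorithm for $(2+\sqrt5)$-proportional fairness and the $5$-$q$-core when candidates both arrive and depart. Their algorithm has separate insertion and deletion procedures, and it renumbers clusters to maintain an invariant about envy between them. We show that rerunning the initialization is already robust, so these parts can be dropped. The grouping of voters and the distance estimates remain theirs, and we prove them in full.

**Further Related Work** Our token procedure is a version of the voting by veto tokens of Moulin (1981), run on reversed rankings. The count in our proof is the one showing that this procedure selects from the proportional veto core (see Ianovski and Kondratev, 2021). Kızılkaya and Kempe (2022) used a procedure of this kind to simplify the optimal metric distortion theorem. Peters (2023) related the veto core to PSC for committees that omit exactly one candidate.

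Closest to our argument is Theorem 4.2 of Aziz et al. (2025). They obtain committee-monotone PSC rules by starting from all candidates and deleting one at a time, for example with a continuous analogue of the token procedure. Aziz et al. (2026) obtain the stronger axiom Strong-PSC in this way from veto core rules. These works fix the candidate set and vary the committee size. Our contribution is the observation that one such deletion, applied only to the old committee and the newcomer, proves the dynamic theorem.

Dong and Peters (2026) prove a related exchange property of PSC committees over a fixed candidate set. Their argument rests on the characterization of PSC by minimal demand rules (Aziz and Lee, 2022), which guarantees that meeting demands greedily never takes more than $k$ seats. We need no such result.

Finally, the robustness argument in Section 4 is the standard substitutability property of lexicographic choice rules (see, e.g., Chambers and Yenmez, 2018). Huang and Teh (2026) use fixed picking sequences in a similar spirit for online fair division.

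## 2. Model and Notation

We work in the model of Dong and Peters (2025).

**Static Framework** The voters are $N=[n]$, and the potential candidates are $C^*=\{c_1,c_2,\dots\}$. At any time, a finite set $C\subseteq C^*$ with $|C|\ge k$ is available. A *committee* is a set $W\subseteq C$ of size $k$. For a positive integer $\ell$, a group $N'\subseteq N$ is *$\ell$-large* if $|N'|\ge \ell n/k$.

**Online Algorithms** An algorithm receives available sets $C_0,C_1,\dots$ and must output a committee $W_t\subseteq C_t$ at each time $t$, without knowledge of future candidates. In the *incremental* setting, each step adds one candidate. In the *fully-dynamic* setting, each step adds or removes one. The algorithm is *robust* if $|W_t\cap W_{t+1}|\ge k-1$ always holds. It satisfies an axiom if every $W_t$ satisfies that axiom on $C_t$.

## 3. Ordinal Preferences

In this section, each voter $i$ has a strict ranking $\succ_i$ of the candidates. A group $N'$ is *solid* over $S\subseteq C$ if each of its members ranks all of $S$ above all of $C\setminus S$. A committee $W$ satisfies *PSC* on $C$ (Dummett, 1984) if, whenever an $\ell$-large group is solid over $S$,

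$$S\subseteq W\qquad\text{or}\qquad |W\cap S|\ge \ell .$$

This condition is equivalent to $|W\cap S|\ge\min(|S|,\ell)$.

When a new candidate $c$ arrives, we update $W$ as follows.

> **Token rule.** Put $n$ tokens on each of the $k+1$ candidates in $X=W\cup\{c\}$. Each voter in turn removes $k+1$ tokens, one at a time, always from their favorite candidate in $X$ that still has one. This removes all $n(k+1)$ tokens. Let $z$ be the candidate that held the last token, and return $W'=X\setminus\{z\}$.

*Example* 1. Let $n=4$, $k=2$, and $W=\{a,b\}$. Each candidate receives four tokens, and each voter removes three.

| Ranking | Tokens removed |
|---|---|
| $c\succ_1 a\succ_1 b$ | $c,c,c$ |
| $c\succ_2 b\succ_2 a$ | $c,b,b$ |
| $a\succ_3 b\succ_3 c$ | $a,a,a$ |
| $b\succ_4 a\succ_4 c$ | $b,b,a$ |

Voters 1 and 2 are entitled to $c$, so $W$ no longer satisfies PSC. The last token is on $a$, and the rule returns $\{b,c\}$.

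**Theorem 3.1.** *Let $W$ be any committee satisfying PSC on $C$, and let $c\notin C$. Then the committee $W'$ returned by the token rule satisfies PSC on $C\cup\{c\}$. Consequently, PSC can be maintained by a robust incremental algorithm.*

*Proof.* Let $N'$ be $\ell$-large and solid over $S\subseteq C\cup\{c\}$.

*Case 1: $z\in S$.* Since $z$ has a token until the very end, the voters in $N'$ remove tokens only from candidates they like at least as much as $z$, and hence only from $X\cap S$. They remove $(k+1)|N'|>\ell n$ tokens, and each candidate starts with $n$. So $|X\cap S|\ge \ell+1$, and therefore $|W'\cap S|\ge\ell$.

*Case 2: $z\notin S$.* Then $W'\cap S=X\cap S$. Before $c$ arrived, $N'$ was solid over $S\setminus\{c\}$, so $S\setminus\{c\}\subseteq W$ or $|W\cap S|\ge\ell$. The former gives $S\subseteq W'$, and the latter gives $|W'\cap S|\ge \ell$.

Thus $W'$ satisfies PSC, and it keeps at least $k-1$ members of $W$. To obtain $W_0$, start with any $k$ candidates of $C_0$, which satisfy PSC when no others are available, and insert the rest of $C_0$ one by one. $\square$

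In particular, if the arrival of $c$ makes $W$ violate PSC, then $W'\neq W$, so the rule swaps $c$ for a single member of $W$. Given the rankings restricted to $X$, each voter walks down their list once, so an update takes $O(nk)$ time.

The proof extends to two stronger axioms. For the *Droop quota*, one calls $N'$ $\ell$-large as soon as $|N'|>\ell n/(k+1)$. *Strong-PSC* (Aziz et al., 2026; Micha and Kızılkaya, 2026) considers disjoint sets $S,D\subseteq C$ and an $(\ell+|D|)$-large group that is solid over $S$ once $D$ is deleted. It again requires that $S\subseteq W$ or $|W\cap S|\ge\ell$.

**Proposition 3.2.** *Theorem 3.1 also holds for PSC with the Droop quota, and for Strong-PSC with either quota.*

*Proof.* Consider Strong-PSC with either quota. In Case 1, the group removes more than $(\ell+|D|)n$ tokens, all from $(X\cap S)\cup D$, so again $|X\cap S|\ge\ell+1$. In Case 2, apply the assumption on $W$ to the sets $S\setminus\{c\}$ and $D\setminus\{c\}$. The initialization is unchanged. For PSC with the Droop quota, take $D=\emptyset$ throughout. $\square$

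## 4. Proportional Clustering

Now voters and candidates lie in a pseudometric space with distance $d$. For a set $Y$, let $d^q(i,Y)$ be the distance from $i$ to its $q$-th closest element of $Y$, and write $d(i,Y)=d^1(i,Y)$. A committee $W\subseteq C$

- is *$\gamma$-proportionally fair* (Chen et al., 2019) if there are no candidate $c\in C\setminus W$ and $1$-large group whose members $i$ all have $d(i,W)>\gamma\, d(i,c)$;
- is in the *$\alpha$-$q$-core* (Ebadian and Micha, 2025) if there are no set $C'\subseteq C$ with $|C'|\ge q$ and $|C'|$-large group whose members $i$ all have $d^q(i,W)>\alpha\, d^q(i,C')$.

The following rule is the initialization of Dong and Peters (2025), with copies of voters in place of fractional budgets. Its grouping step builds on Caragiannis et al. (2024).

> **Picking rule.** Make $k$ copies of every voter, placed at that voter's location. For $x=1,\dots,k$, let $G_x$ be a set of $n$ unused copies with the smallest possible diameter. These groups are fixed once and for all.
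>
> Given $C$, the groups $G_1,\dots,G_k$ take turns. Group $G_x$ picks a not yet picked candidate $w_x\in C$ minimizing $d(w_x,G_x)$, with ties broken by index in $C^*$. Return $f(C)=\{w_1,\dots,w_k\}$.

**Theorem 4.1.** *The fully-dynamic algorithm $W_t=f(C_t)$ is robust. Each committee it outputs is $(2+\sqrt5)$-proportionally fair and lies in the $5$-$q$-core for every $q\in[k]$.*

*Proof.* For robustness, run the rule on $C$ and on $C\cup\{c\}$ side by side, and let $U$ and $U'$ be the respective sets of unpicked candidates. Initially $U\subseteq U'$. Each turn preserves this inclusion, because if a group's pick from $U'$ lies in $U$, then it is also that group's pick from $U$. At the end, the inclusion says that $f(C\cup\{c\})\subseteq f(C)\cup\{c\}$. So the two committees share at least $k-1$ members, which covers both insertion and deletion.

Now fix $C$ and let $W=f(C)$. Both fairness guarantees follow from one claim.

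**Claim:** Let $T\subseteq N$ be $q$-large with diameter at most $2R$. Then there are $q$ distinct members $w\in W$, each having a voter $i\in T$ with
$$d(i,w)\le 2R+d(i,c)\qquad\text{for all } c\in C\setminus W .$$

Indeed, the voters in $T$ have at least $qn$ copies, so at least $q$ groups contain one of them. Let $G_x$ be any of the first $q$ such groups, and let $i\in T$ have a copy in it. When $G_x$ was formed, at least $n$ copies from $T$ were unused, so $G_x$ has diameter at most $2R$. Every $c\in C\setminus W$ was available to $G_x$, so
$$d(i,w_x)\le 2R+d(w_x,G_x)\le 2R+d(c,G_x)\le 2R+d(i,c).$$
This proves the claim.

For proportional fairness, let $\gamma=2+\sqrt5$, and suppose that a $1$-large group $T$ and a candidate $c\in C\setminus W$ form a violation. Let $j\in T$ be farthest from $c$, at distance $R$. Then $T$ has diameter at most $2R$. The claim gives a voter $i\in T$ such that, with $r=d(i,c)$,
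$$d(i,W)\le 2R+r\qquad\text{and hence}\qquad d(j,W)\le R+r+d(i,W)\le 3R+2r .$$
The violation thus forces $2R>(\gamma-1)r$ and $2r>(\gamma-3)R$. Multiplying these gives $4Rr>(\gamma-1)(\gamma-3)Rr=4Rr$, a contradiction.

For the core, suppose that a set $C'$ and a $|C'|$-large group $N'$ form a violation. We use the averaging step of Kellerhals and Peters (2024). Let each voter in $N'$ mark their $q$ closest members of $C'$, breaking ties arbitrarily. There are at least $|C'|\cdot qn/k$ marks, so some candidate is marked by all members of a $q$-large group $T\subseteq N'$. Let $j\in T$ maximize $d^q(j,C')$, and call this value $R$. Then $T$ has diameter at most $2R$.

Each $i\in T$ marked a candidate outside $W$, since otherwise $d^q(i,W)\le d^q(i,C')$. That candidate is within distance $R$ of $i$. By the claim, $q$ distinct members of $W$ are each within $3R$ of some voter in $T$, and hence within $5R$ of $j$. So $d^q(j,W)\le 5\,d^q(j,C')$, a contradiction. $\square$

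As in the original theorem, the one-time grouping step is not claimed to run in polynomial time. Once the groups are fixed, each $W_t$ is computed in polynomial time.

## 5. Conclusion and Open Questions

We proved two theorems of Dong and Peters (2025) by letting voters, or fixed groups of voters, take turns. Table 1 compares the arguments.

| Guarantee | Dong and Peters (2025) | This paper |
|---|---|---|
| PSC, incremental | Maximal witnesses, three claims, and an allocation of voters | One token count |
| $(2+\sqrt5)$-fairness and $5$-$q$-core, fully-dynamic | Insertion and deletion procedures with an envy invariant | One static rule and a set inclusion |

*Table 1.* How each proof shows that one swap suffices.

Our arguments do not address their results on approval ballots or their open questions on EJR+. We also leave open whether the constants of Theorem 4.1 can be attained robustly with polynomial-time preprocessing.

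## References

H. Aziz and B. E. Lee. A characterization of proportionally representative committees. *Games and Economic Behavior*, 133, 2022.

H. Aziz, P. Lederer, D. Peters, J. Peters, and A. Ritossa. Committee monotonicity and proportional representation for ranked preferences. In *EC*, 2025. arXiv:2406.19689.

H. Aziz, Y. Guo, and P. Lederer. Veto proportionality in multiwinner voting with ranked preferences. arXiv:2611.19353, 2026.

I. Caragiannis, E. Micha, and N. Shah. Proportional fairness in non-centroid clustering. In *NeurIPS*, 2024.

C. P. Chambers and M. B. Yenmez. On lexicographic choice. *Economics Letters*, 171, 2018.

X. Chen, B. Fain, L. Lyu, and K. Munagala. Proportionally fair clustering. In *ICML*, 2019.

C. Dong and J. Peters. Maintaining proportional committees with dynamic candidate sets. In *ICML*, PMLR 267:14152–14168, 2025.

C. Dong and J. Peters. All's fair that ends fair? Reconfiguring proportional committees with ordinal preferences. arXiv:2612.13647, 2026.

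M. Dummett. *Voting Procedures*. Oxford University Press, 1984.

S. Ebadian and E. Micha. Boosting sortition via proportional representation. In *AAMAS*, 2025.

Y. Huang and N. Teh. Online fair division with upgrade recourse. arXiv:2610.16943, 2026.

E. Ianovski and A. Y. Kondratev. Computing the proportional veto core. In *AAAI*, 2021.

L. Kellerhals and J. Peters. Proportional fairness in clustering: A social choice perspective. In *NeurIPS*, 2024.

F. E. Kızılkaya and D. Kempe. Plurality Veto: A simple voting rule achieving optimal metric distortion. In *IJCAI*, 2022.

E. Micha and F. E. Kızılkaya. Proportional representation for almost-solid coalitions and the proportional veto core for rankings. arXiv:2611.25677, 2026.

H. Moulin. The proportional veto principle. *Review of Economic Studies*, 48(3):407–416, 1981.

J. Peters. A note on rules achieving optimal metric distortion. arXiv:2305.08667, 2023.
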